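# Bias and Mean Squared Error of Off-Policy Least Squares Temporal Difference Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a finite Markov decision process with discount factor α, the off-policy LSTD(λ) solution converges almost surely if the behavior chain is irreducible, it covers the target chain, and the limiting matrix is invertible. Under these conditions, we ask whether the mean and the mean squared error of the solution also converge. We prove that the mean converges, for almost every initial matrix, when λα is below the threshold for bounded trace variance. This threshold is sharp for every pair of policies that allow the same transitions: above it, with a constant feature, positive costs and nonnegative initial vectors, the mean is unbounded for almost every λ and initial matrix. For such policies the mean squared error fails already at the threshold for bounded traces. Above that threshold, with λ < 1, positive costs, and tabular or aggregation features, it grows at least like $e^{c\sqrt t}$ from every initial condition.

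## 1. Overview

Let $\mathcal I=\{1,\dots,n\}$ be the state-action pairs of a Markov decision process with discount factor $\alpha<1$ and transition costs $g(i,j)$. A behavior policy generates a Markov chain $\{i_t\}$ with transition matrix $P$. We wish to evaluate a target policy with transition matrix $Q$, using features $\phi(i)\in\Re^d$. Put $\rho_{ij}=q_{ij}/p_{ij}$ (with $0/0=0$), $\rho_t=\rho_{i_ti_{t+1}}$ and $\beta=\lambda\alpha$.

Off-policy LSTD(λ) (Bertsekas & Yu, 2009) extends the algorithms of (Bradtke & Barto, 1996; Boyan, 1999). From an initial condition $(z_0,b_0,C_0)$, it computes

$$Z_t=\beta\rho_{t-1}Z_{t-1}+\phi(i_t),\tag{1}$$

$$b_t=\frac{b_0+\sum_{k=1}^tZ_k\,g(i_k,i_{k+1})}{t+1},\qquad C_t=\frac{C_0+\sum_{k=1}^tZ_k\big(\alpha\rho_k\phi(i_{k+1})-\phi(i_k)\big)'}{t+1}.$$

Its output is $r_t=-C_t^{-1}b_t$. We set $r_t=0$ if $C_t$ is singular. None of our results depends on this convention.

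Yu (2010) proved that $(C_t,b_t)$ converges almost surely and in the first mean to the coefficients $(\bar C,\bar b)$ of a projected Bellman equation. Thus $r_t\to r^*=-\bar C^{-1}\bar b$ almost surely when $\bar C$ is invertible. The same paper shows that an amplifying cycle of states can make the trace $Z_t$ unbounded. It also points out that neither unboundedness nor unbounded variance prevents convergence.

This leaves the moments of the output undetermined. *Is $r_t$ asymptotically unbiased, and does its mean squared error tend to zero?* We find that the two irregularities of the trace each destroy one of these properties. Let $\beta_\infty\le\beta_2$ be the thresholds on $\beta$ for bounded traces and for bounded trace variance.

- If $\beta<\beta_\infty$, then for almost every $C_0$, $r_t\to r^*$ in $L^p$ for some $p>1$ (Prop. 1).
- If $\beta<\beta_2$, then for almost every $C_0$, $Er_t\to r^*$ (Theorem 1).
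- If $\beta>\beta_\infty$ and $\lambda<1$, then with positive costs and tabular or aggregation features, every moment of order $p>1$ tends to infinity, from every initial condition (Theorem 2 and Cor. 1).
- If $\beta>\beta_2$, then with a constant feature, positive costs and $z_0,b_0\ge0$, the sequence $Er_t$ is unbounded for almost every $(\lambda,C_0)$ (Theorem 3).

The first two statements hold for all features and costs under the conditions of (Yu, 2010), with $\bar C$ invertible. The last two also require $P$ and $Q$ to have the same zero entries.

To our knowledge, these questions have not been studied before. Later analyses of off-policy traces establish almost sure convergence for further stepsizes and algorithms (Yu, 2012; Liu et al., 2025), or modify the trace to keep it bounded (Yu et al., 2018). Finite-sample bounds for LSTD (Lazaric et al., 2012; Tagorti & Scherrer, 2015; Amortila et al., 2026) hold with high probability, and so do not control the rare, nearly singular matrices that determine moments. Grünewälder & Obermayer (2011) study bias in the on-policy tabular case.

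The closest analogy is in econometrics. LSTD is an instrumental variable method (Bradtke & Barto, 1996), and the just-identified instrumental variable estimator has no mean under Gaussian errors (Kinal, 1980; Davidson & MacKinnon, 2007). That argument needs a denominator with a density. Here $r_t$ takes finitely many values, so all its moments are finite, and their growth depends on how close the finitely many values of $C_t$ come to singularity. In particular, the mean can converge while the variance diverges.

Section 2 fixes notation and assumptions. Section 3 states the results and describes the arguments, and Section 4 contains the proofs.

## 2. Notation and Specifications

Let $\Phi$ have rows $\phi(i)'$, and let $\Xi$ be the diagonal matrix of steady-state probabilities of $P$. Define

$$\psi(i,j)=\begin{bmatrix}\alpha\rho_{ij}\phi(j)-\phi(i)\\ g(i,j)\end{bmatrix},\qquad \psi_k=\psi(i_k,i_{k+1}),\qquad S_t=\sum_{k=1}^tZ_k\psi_k'.$$

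Then $(t+1)[C_t,b_t]=[C_0,b_0]+S_t$. If $\Psi$ has rows $\sum_jp_{ij}\psi(i,j)'$, the limit of $S_t/t$ is

$$G^*=[\bar C,\bar b]=\Phi'\Xi(I-\beta Q)^{-1}\Psi.$$

In Lemmas 1 and 3, $\psi$ may be any vector-valued function of the transition, with $S_t$ and $G^*$ defined accordingly.

**Assumption 1.** *$P$ is irreducible, $p_{ij}=0$ implies $q_{ij}=0$, and $\bar C$ is invertible.*

**Assumption 2.** *$P$ is irreducible, and $p_{ij}=0$ if and only if $q_{ij}=0$.*

**Gains and thresholds.** The *gain* from time $s$ to time $t$ is $\Gamma_s^t=\beta^{t-s}\rho_s\cdots\rho_{t-1}$. With $\mathcal F_s=\sigma(i_0,\dots,i_s)$, we have $E[\Gamma_s^t\mid\mathcal F_s]=\beta^{t-s}$. Paths and cycles are always understood to have positive probability under $P$, and they may repeat states. For real $q\ge1$, set

$$\beta_q=\big(\text{spectral radius of }[\,p_{ij}\rho_{ij}^q\,]\big)^{-1/q}.$$

Let $1/\beta_\infty$ be the largest geometric mean of the ratios $\rho_{ij}$ around a cycle. The function $q\mapsto\beta_q$ is continuous and nonincreasing, with $\beta_1=1$ and $\beta_q\ge\beta_\infty$.

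A cycle with gain above one, called amplifying in (Yu, 2010), exists exactly when $\beta>\beta_\infty$. The traces are bounded if $\beta<\beta_\infty$, and bounded in $L^q$ if $\beta<\beta_q$. Under Assumption 2 these thresholds are exact for $\phi\equiv1$ and $z_0\ge0$, because then $Z_t\ge\Gamma_1^t$.

**Path quantities.** Run (1) along a path $w=(j_0,\dots,j_l)$, starting with trace $z$ at $j_0$. The final trace has the form $\gamma_wz+z_w$, and the sum of the $l$ terms $Z_k\psi_k'$ has the form $zy_w'+H_w$. Here, evaluated along $w$,

$$\gamma_w=\Gamma_0^l,\qquad z_w=\sum_{k=1}^l\Gamma_k^l\phi(j_k),\qquad y_w=\sum_{k=0}^{l-1}\Gamma_0^k\psi_k .$$

For a concatenation $uv$ we have $\gamma_{uv}=\gamma_u\gamma_v$ and

$$z_{uv}=\gamma_vz_u+z_v,\qquad y_{uv}=y_u+\gamma_uy_v,\qquad H_{uv}=H_u+H_v+z_uy_v'.\tag{2}$$

**Conventions.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $|\cdot|$ for the Lebesgue measure of a set. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\varpi=\sigma_1\sigma_2$, with $\varpi=0$ for a single row or column. The constants in $\lesssim$ and $O(\cdot)$, and the small constants $c>0$, do not depend on the running parameters $t,T,N$. The law of $i_0$ is arbitrary and fixed.

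## 3. Main Results

### 3.1. Analysis Based on a Weak-Type Inequality

**Theorem 1.** *Let Assumption 1 hold, let $\beta<\beta_2$, and fix $(z_0,b_0)$. For Lebesgue-almost every $C_0\in\Re^{d\times d}$,*

$$Er_t\to r^*,\qquad\text{and}\qquad E\|r_t-r^*\|^p\to0\quad\text{for all }0<p<1.$$

As a function of $C_0$, the mean $Er_t$ is a finite sum of matrix inverses, and it obeys a weak-type bound like that for the Hilbert transform. The main work is to make these bounds summable in $t$. We show that a large deviation of $S_t$ is usually close to rank one, and that $S_t$ then spends little time near the singular matrices. The role of the second moment parallels the complete convergence theorem of (Hsu & Robbins, 1947; Erdős, 1949).

**Proposition 1.** *Let Assumption 1 hold, let $\beta<\beta_\infty$, and fix $(z_0,b_0)$. There is $p>1$ such that $E\|r_t-r^*\|^p\to0$ for almost every $C_0$. If $\lambda=0$, this holds for every finite $p$.*

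### 3.2. Analysis Based on Exchanging Cycles

Let $u,v$ be cycles at a common state $i^*$, with $\gamma_u>1>\gamma_v$. Define

$$a=\frac{z_u}{\gamma_u-1}+\frac{z_v}{1-\gamma_v},\qquad h=\begin{bmatrix}h_1\\h_2\end{bmatrix}=\frac{y_u}{\gamma_u-1}+\frac{y_v}{1-\gamma_v},\tag{3}$$

where $h_1\in\Re^d$ and $h_2\in\Re$. Many repetitions of $u$ followed by many repetitions of $v$ move $S_t$ in the direction $ah'$. The next theorem assumes that this direction leads from $G^*$ to a singular, inconsistent equation.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose there are cycles $u,v$ as above with*

$$h_1'\bar C^{-1}a<0,\qquad h_1'r^*+h_2\ne0.\tag{4}$$

*Then for every initial condition there is $c>0$ such that, for every $p>1$ and all sufficiently large $t$,*

$$E\|r_t\|^p\ge\exp\big(c(p-1)\sqrt t\big).$$

We call $\Phi$ an *aggregation* if its columns are the indicators of the cells of a partition of $\mathcal I$. Tabular features and the single constant feature are examples.

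**Corollary 1.** *Let Assumption 2 hold, with $\lambda<1$ and $\beta>\beta_\infty$. If $\Phi$ is an aggregation and $g>0$, then $\bar C$ is invertible and the conclusion of Theorem 2 holds.*

For example, take one state and two actions, with behavior probabilities $(0.5,0.5)$ and target probabilities $(0.6,0.4)$. Then $\beta_\infty=5/6$ and $\beta_2\approx0.981$. Use tabular features, positive costs and $\alpha=\lambda=0.95$. The traces have bounded eighth moments, $r_t\to r^*$ almost surely, and $Er_t\to r^*$ for almost every $C_0$. Nevertheless $E\|r_t-r^*\|^2\ge e^{c\sqrt t}$ for all large $t$.

The proof exchanges $uv$ and $vu$ at many places in the trajectory. These exchanges preserve probability, and they spread the discrete law of $S_t$ down to scale $e^{-c\sqrt t}$. They also show that the threshold in Theorem 1 is sharp.

**Theorem 3.** *Let Assumption 2 hold and fix $\beta\in(\beta_2,1)$. Take $d=1$, $\phi\equiv1$, $g>0$ and $z_0,b_0\ge0$. For almost every $(\lambda,C_0)\in(\beta,1)\times\Re$, with $\alpha=\beta/\lambda$,*

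$$\limsup_{t\to\infty}|Er_t|=\infty .$$

The divergence comes from rare trajectories. If $r_t$ is projected onto a ball containing $r^*$, all its moments converge by bounded convergence. We add three remarks on the hypotheses.

*Exceptional values of $C_0$ occur in Theorem 1.* In Cor. 1, take $\phi\equiv1$ and $z_0,b_0\ge0$. The proof of Theorem 2 shows that the values of $C_0$ for which some $C_t$ can vanish are dense. They are poles of $Er_t$, since $b_t>0$ prevents cancellation. By Baire's theorem, $Er_t$ is unbounded for a dense set of $C_0$, even if $\beta<\beta_2$.

*Assumption 2 cannot simply be dropped from Cor. 1.* Let both rows of $P$ be $(1/64,63/64)$ and both rows of $Q$ be $(1,0)$. Take $\lambda=1/2$, $\alpha=1/16$, $\phi\equiv g\equiv1$, $z_0=b_0=0$ and $C_0=1/2$. Then $\beta_\infty<\beta<\beta_5$, and $(t+1)C_t\in\frac12+\mathbb Z$. By Lemma 1 below, the event $\|S_t-tG^*\|>ct$ contributes $O(t^{-1/2})$ to the mean squared error, which therefore tends to zero.

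*Some cases remain open.* We do not treat $\beta=\beta_\infty$ or $\beta=\beta_2$ exactly. We also do not determine the best $p$ in Prop. 1, or whether $E\|r_t-r^*\|\to0$ between the two thresholds.

## 4. Details of Analysis

We begin with moment bounds. Part (b) of the following lemma is stronger than the bound obtained by squaring part (a), and it expresses the rank-one structure of large deviations.

**Lemma 1.** *Let $P$ be irreducible, with $q_{ij}=0$ whenever $p_{ij}=0$. Let $q>1$ and $\beta<\beta_q$, and put $\Delta_t=S_t-tG^*$. Uniformly in $i_0$ and in bounded $z_0$:*

*(a) $\sup_t\|Z_t\|_q<\infty$ and $\big\|\max_{t\le T}\|\Delta_t\|\big\|_q\lesssim T^{\max(1/2,\,1/q)}$;*

*(b) if $q\ge2$, then $\|\varpi(\Delta_t)\|_q\lesssim t$.*

*Proof.* The quantity $E[(\Gamma_k^{k+m})^q\mid\mathcal F_k]$ decays geometrically in $m$. By Minkowski's inequality, any adapted recursion $\omega_{k+1}=\beta\rho_k\omega_k+e_{k+1}$ therefore satisfies

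$$\|\omega_t\|_q\lesssim\|\omega_1\|_q+\max_{k\le t}\|e_k\|_q.\tag{5}$$

This bounds $Z_t$.

Let $J_k'$ be row $i_k$ of $(I-\beta Q)^{-1}\Psi$. The vectors $\xi_k=\psi_k+\beta\rho_kJ_{k+1}-J_k$ are bounded, and $E[\xi_k\mid\mathcal F_k]=0$. Using (1) and telescoping,

$$\Delta_t=M_t-Z_{t+1}J_{t+1}'+R_t,\tag{6}$$

where $M_t=\sum_{k=1}^tZ_k\xi_k'$ and $R_t=Z_1J_1'+\sum_{k=2}^{t+1}(\phi(i_k)J_k'-G^*)$. The summands of $R_t$ have stationary mean zero. By Poisson's equation for $P$, $R_t$ is a bounded term plus a martingale with bounded increments. Part (a) follows from Burkholder's inequality and $\max_k\|Z_k\|^q\le\sum_k\|Z_k\|^q$.

For (b), note that $\varpi$ is comparable to the largest norm of the exterior product of two columns. Let $m_t^j$ be column $j$ of $M_t$, and put $\omega_t^j=m_{t-1}^j\wedge Z_t=m_t^j\wedge Z_t$. Then

$$\omega_{t+1}^j=\beta\rho_t\omega_t^j+m_t^j\wedge\phi(i_{t+1}),$$

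so (5) gives $\|\omega_t^j\|_q\lesssim\sqrt t$. The process $m_t^j\wedge m_t^l$ is a martingale with increments $\omega_t^j\xi_t^l-\omega_t^l\xi_t^j$. Its $L^q$ norm is therefore $O(t)$.

Subtracting $Z_{t+1}J_{t+1}'$ from $M_t$ changes these products by $O(\max_j\|\omega_{t+1}^j\|)$. Adding $R_t$ changes them by $O\big((\|\Delta_t\|+\|R_t\|)\|R_t\|\big)$. This is $O(t)$ in $L^q$ by Hölder's inequality, because (a) holds for a slightly larger exponent and all $L^s$ norms of $R_t$, $s<\infty$, are $O(\sqrt t)$. □

### 4.1. Proof of Theorem 1 and Proposition 1

We use the weak-type inequality of Kolmogorov and Loomis (Loomis, 1946). For a finite complex measure $\mu$ on $\Re$, the set where $|\mathrm{p.v.}\!\int\mu(dy)/(x-y)|>\eta$ has measure at most an absolute constant times $\|\mu\|/\eta$.

For nonreal $\zeta$, the real part of $1/(x-\zeta)$ is this transform of a Cauchy density, and the imaginary part is $\pm\pi$ times that density. Hence, for finitely many complex numbers $c_j,\zeta_j$,

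$$\Big|\Big\{x\in\Re:\Big|\sum_j\frac{c_j}{x-\zeta_j}\Big|>\eta\Big\}\Big|\lesssim\frac1\eta\sum_j|c_j|.\tag{7}$$

**Lemma 2.** *Let $\mathcal B$ be a cube in $\Re^{d\times d}$. For finitely many real matrices $N_j$ and vectors $e_j$,*

$$\Big|\Big\{X\in\mathcal B:\Big\|\sum_j(N_j+X)^{-1}e_j\Big\|>\eta\Big\}\Big|\lesssim\frac1\eta\sum_j\|e_j\|,$$

*with a constant depending only on $\mathcal B$.*

*Proof.* With $Y=\operatorname{adj}(N+X)$, write

$$(N+X)^{-1}=\sum_{k,l}F^{kl},\qquad F^{kl}=\frac{Y_{lk}^2\,Y}{\|Y\|^2\det(N+X)}.$$

Vary only the entry $x=X_{kl}$. The cofactor $m=Y_{lk}$ is then constant, and we may assume $m\ne0$. After a translation of $x$, we have $Y=Y_0+xY_1$ with $Y_0$ orthogonal to $Y_1$ and $|m|\le\|Y_0\|$. Thus, for some real $\theta$,

$$F^{kl}=\frac{m(Y_0+xY_1)}{(\|Y_0\|^2+x^2\|Y_1\|^2)(x-\theta)}.$$

This function vanishes at infinity. It has a simple pole at $\theta$ and, if $Y_1\ne0$, simple poles at $\pm\mathrm i\|Y_0\|/\|Y_1\|$. Each residue has norm at most one. For each $(k,l)$, apply (7) to the sum over $j$, and then integrate over the other entries of $X$. □

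To prove Theorem 1, fix $q>2$ with $\beta<\beta_q$. Define

$$\hat D_t=[D_t,f_t]=\bar C^{-1}\Delta_t\begin{bmatrix}I&r^*\\0&1\end{bmatrix},\qquad N_t=tI+D_t,\qquad X=\bar C^{-1}C_0.$$

It suffices to consider $X$ in a fixed cube $\mathcal B$. For almost every $X$, all possible matrices $N_t+X$ are invertible, and

$$r_t-r^*=-(N_t+X)^{-1}(f_t+Xr^*+\bar C^{-1}b_0).$$

Let $\mathcal E_t=\{\sigma_1(\hat D_t)>t/2\}$. Outside $\mathcal E_t$ and for large $t$, we have $\|r_t-r^*\|\lesssim(1+\sigma_1(\hat D_t))/t$. This is bounded and tends to zero in probability, so only $\mathcal E_t$ matters for any moment. Put

$$K_t=1+\min_{w\in\Re^d}\big(\|f_t-N_tw\|+\|w\|\big).$$

We will show that

$$\sum_tE[K_t;\mathcal E_t]<\infty.\tag{8}$$

This implies the theorem. Indeed, with the minimizing $w$,

$$r^*-r_t=w+(N_t+X)^{-1}\big(f_t-N_tw+\bar C^{-1}b_0+X(r^*-w)\big).$$

The vector in parentheses is a combination of vectors of norm $O(K_t)$ that do not depend on $X$, with the bounded coefficients $1$ and $X_{kl}$. Lemma 2 gives

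$$\big|\{X\in\mathcal B:\|E[r_t-r^*;\mathcal E_t]\|>\eta\}\big|\lesssim E[K_t;\mathcal E_t]/\eta,$$

and the Borel–Cantelli lemma yields $Er_t\to r^*$ for almost every $X$. Applied to a single path, Lemma 2 also gives $\int_{\mathcal B}\|r_t-r^*\|^p\,dX\lesssim K_t$ for $p<1$. Together with (8), this proves the second assertion.

We now prove (8).

**Step 1: reduction to times with a small trace.** Call $t\ge0$ *calm* if $\|Z_{t+1}\|\le M$. We have $E[\|Z_{k+1}\|\mid\mathcal F_k]\le\beta\|Z_k\|+O(1)$. So for large $M$, time $0$ is calm, and the gap $\nu$ from a calm time $t$ to the next has a uniformly exponential conditional tail.

Let $V$ be a large constant times $\sum_{k=t+1}^{t+\nu}(1+\|Z_k\|)$. It bounds the changes in $N_k$ and $\hat D_k$ during the gap. Lemma 1(a) with a slightly larger exponent and Hölder's inequality give $E[\nu(1+V)^q\mid\mathcal F_{t+1}]\lesssim1$.

For $t\le k<t+\nu$, reusing the minimizer at time $t$ gives $K_k\le(1+V)K_t$. If $\mathcal E_k$ occurs but $\sigma_1(\hat D_t)\le t/4$, then $V>t/4$ and $K_t\le2$. These cases contribute $O(\sum_t(1+t)^{1-q})$, which is finite. It remains to bound

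$$\sum_{t\ge1}E\big[K_t;\ t\text{ calm},\ \sigma_1(\hat D_t)>t/4\big].\tag{9}$$

**Step 2: a deterministic bound.** Put $\eta_t=\sigma_1(D_t)/t$ and $\vartheta_t=\varpi(D_t)/t^2$, and define $\hat\eta_t,\hat\vartheta_t$ likewise from $\hat D_t$. Let $s_t=\max(1,\sigma_d(N_t))$. By Lemma 1,

$$E\hat\eta_t^{\,q}\lesssim t^{-q/2},\qquad E\hat\vartheta_t^{\,q}\lesssim t^{-q}.\tag{10}$$

If $\eta_t\le1/2$, then $K_t\le1+2\hat\eta_t$. Otherwise we use the dual formula

$$K_t-1=\max\{\ell'f_t:\ \|\ell\|\le1,\ \|N_t'\ell\|\le1\}.$$

A feasible $\ell$ satisfies $\|\ell\|\le1/s_t$ and $\|D_t'\ell\|\le1+t/s_t$. If $\ell_1,v_1$ are leading left and right singular vectors of $D_t$, then

$$\big|(\ell_1'D_tv_1)(\ell'f_t)-(\ell'D_tv_1)(\ell_1'f_t)\big|\le\|\ell\|\,\varpi(\hat D_t).$$

Consequently $K_t\le1+2\hat\eta_t+t(\hat\eta_t+\hat\vartheta_t)/(\eta_ts_t)$.

When $\vartheta_t>1/8$, the inequality $\sigma_2(\hat D_t)\ge\sigma_2(D_t)$ gives $\hat\eta_t/\eta_t\le8\hat\vartheta_t$. In all cases, therefore,

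$$K_t\lesssim(1+\hat\eta_t)+t\hat\vartheta_t\mathbf 1\{\hat\vartheta_t>\tfrac18\}+\frac{t\hat\eta_t}{\eta_ts_t}\mathbf 1\{\eta_t>\tfrac12,\ \vartheta_t\le\tfrac18\}.\tag{11}$$

By (10), the first two terms contribute $O\big(\sum_t(t^{-q/2}+t^{1-q})\big)$ to (9), which is finite.

**Step 3: time spent near singularity.** Let $T,R\ge1$ and $\hat L\ge L\ge1/2$ be powers of two. Let $\mathcal T$ be the set of calm times $t\in[T,2T)$ with

$$\vartheta_t\le\tfrac18,\qquad\eta_t\in(L,2L],\qquad\hat\eta_t\in(\hat L,2\hat L],\qquad s_t\in[R,2R).$$

By Lemma 1(a), $\mathbf P(\mathcal T\ne\emptyset)\lesssim T^{-q/2}\hat L^{-q}$. We claim that, uniformly in the four parameters,

$$E[\#\mathcal T\mid\mathcal T\ne\emptyset]\lesssim\min(T,L^2R).\tag{12}$$

This is trivial if $LR\ge T/32$. Otherwise let $t_0=\min\mathcal T$. Choose $H$ with $\sigma_1(t_0H-D_{t_0})\le2R$ and $I+H$ singular. Perturbation of singular values gives $\sigma_1(H)\le3L$ and $\varpi(H)\le1/2$. In a suitable orthonormal basis,

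$$H=\begin{bmatrix}-1&*\\0&H_2\end{bmatrix},\qquad\sigma_1(H_2)\le\varpi(H)\le\tfrac12.$$

Block inversion shows that $\sigma_d((t_0+s)I+t_0H)\ge s/(15L)$ for $0<s\le t_0$. Hence, if $t_0+s\in\mathcal T$ and $s\ge120LR$, then

$$\|D_{t_0+s}-D_{t_0}\|\ge s/(30L).$$

Since $t_0$ is calm, the strong Markov property and Lemma 1(a) bound the conditional probability of this event by $O(\min(1,(L^2/s)^{q/2}))$. The sum of these bounds over $s$ is $O(L^2)$, which proves (12).

The contribution to (9) of the last term of (11), over $[T,2T)$, is now at most a constant times

$$\sum_{L\le\hat L}\ \sum_R\frac{T\hat L}{LR}\min(T,L^2R)\,T^{-q/2}\hat L^{-q}\lesssim T^{1-q/2}\log(2T).$$

This is summable over powers of two $T$. Thus (8) and Theorem 1 follow. □

*Proof of Proposition 1.* Removing cycles from a path shows that $\Gamma_k^{k+m}\lesssim(\beta/\beta_\infty)^m$, so the traces are bounded. By (6) and Azuma's inequality, $\mathbf P(\mathcal E_t)\lesssim e^{-ct}$. Also $\|r_t-r^*\|\lesssim t\|(N_t+X)^{-1}\|$.

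Suppose $N_t$ takes $m_t$ values on $\mathcal E_t$, with probabilities $\pi_j$. For $0<s<1$ and $ps<1$, Lemma 2 and Hölder's inequality give

$$\int_{\mathcal B}\big(E[\|r_t-r^*\|^p;\mathcal E_t]\big)^s\,dX\lesssim t\sum_j\pi_j^s\lesssim t\,m_t^{1-s}e^{-cst}.$$

Since $m_t\le n^{t+2}$, this is summable for some $s<1$, and any $p\in(1,1/s)$ works. If $\lambda=0$, then $N_t$ depends only on transition counts. So $m_t\le(t+1)^{n^2}$, and every $s>0$ works. □

### 4.2. Proof of Theorem 2 and Corollary 1

The following local lower bound is also the basis of Theorem 3. Its proof obtains Fourier cancellation by pairing paths, an idea familiar from (Dolgopyat, 1998).

**Lemma 3.** *Let Assumption 2 hold, and let $u,v$ be as in (3), with $a\ne0$ and $h\ne0$. There are $\epsilon>0$ and a linear space $\mathcal V\ni ah'$ of matrices, of some dimension $\kappa$, with the following property.*

*For every large integer $N$, put $\delta=e^{-\epsilon N}$. There are a stopping time $\tau$ with $i_\tau=i^*$, a σ-field $\mathcal G\subset\mathcal F_\tau$, an event $\mathcal A\in\mathcal G$ with $\mathbf P(\mathcal A)\ge1/2$, a random matrix $S^\circ$, and a random vector $Z^\circ$ that is a possible value of $Z_\tau$. The variables $\tau,Z_1,S^\circ,Z^\circ$ are $\mathcal G$-measurable, and on $\mathcal A$,*

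$$\tau+\|S^\circ\|+\|Z^\circ\|\lesssim N^2,\qquad\|Z_\tau-Z^\circ\|\le\delta^2,\tag{13}$$

$$\mathbf P\big(\|S_{\tau-1}-S^\circ-V\|\le\delta\mid\mathcal G\big)\ge(\delta/N)^\kappa\quad\text{for all }V\in\mathcal V,\ \|V\|\le N^{1/4}.\tag{14}$$

The path after $\tau$ is independent of $\mathcal F_\tau$. So (14) remains true when we also condition on that path, and $V$ may then depend on it.

*Proof.* **Step 1: the effect of one exchange.** Put $\bar z=z_v/(1-\gamma_v)$, $\bar y=y_v/(1-\gamma_v)$ and $\gamma=(\gamma_u-1)(1-\gamma_v)$. For a cycle $w$ at $i^*$, set

$$\tilde z_w=z_w+(\gamma_w-1)\bar z,\qquad\tilde y_w=y_w+(\gamma_w-1)\bar y.$$

These vectors obey the first two rules in (2). Moreover $\tilde z_v=0$, $\tilde y_v=0$ and $\tilde z_u=(\gamma_u-1)a$. Let $\mathcal V$ be the span of all the matrices $\tilde z_wh'$ and $a\tilde y_w'$.

By (2) and (3),

$$z_{uv}-z_{vu}=-\gamma a,\qquad y_{uv}-y_{vu}=\gamma h,\qquad H_{uv}-H_{vu}=\gamma(a\bar y'-\bar zh').$$

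Suppose an occurrence of $vu$ is entered with trace $z$, and the rest of the path after it has $y$-vector $y$. Replacing this occurrence by $uv$ changes the total sum by

$$\gamma\big[(z-\bar z)h'-a(y-\bar y)'\big].\tag{15}$$

**Step 2: a Fourier estimate.** Successive excursions $e$ from $i^*$ are i.i.d. They satisfy $E\gamma_e\le\beta$ and $E(\|z_e\|+\|y_e\|)<\infty$. Let $w,\hat w$ be independent concatenations of $N$ excursions each, and set

$$W=\tfrac\gamma2(\tilde z_wh'-a\tilde y_{\hat w}')\in\mathcal V.$$

Then $E\|W\|\lesssim1$. We claim that for large $N$ and all $\Omega\in\mathcal V$ with $0<\|\Omega\|\le\beta^{-N/4}$,

$$\mathbf P\big(\operatorname{dist}(\langle\Omega,W\rangle,\pi\mathbb Z)\ge c\min(1,\|\Omega\|)\big)\ge c.\tag{16}$$

Fix finitely many of the generating matrices that span $\mathcal V$. One of them has inner product with $\Omega$ of modulus at least $c\|\Omega\|$. Suppose first that it is $a\tilde y_e'$, for a cycle $e$.

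Let $\theta=\min(1,c_1/\|\Omega\|)$, with $c_1$ a small constant. Extend $\hat w$ by further excursions if necessary. Follow it until the accumulated gain is first at most $\theta$, and then until it is next at $i^*$. Let $J$ be the number of excursions used and $\Gamma$ their gain.

By Assumption 2, one-step gains are bounded away from zero. Also, $i^*$ is reached from any state within $n$ steps with probability at least $c$. So with probability at least $c$, the ratio $\Gamma/\theta$ lies between two positive constants that do not depend on $c_1$. Markov's inequality gives $\mathbf P(J>N/2)\le\beta^{\lfloor N/2\rfloor}/\theta=o(1)$.

With probability at least $c$, the next excursions spell $ev$. Replacing them by $ve$ is injective and preserves probability. It changes $\tilde y_{\hat w}$ by $-\Gamma(1-\gamma_v)\tilde y_e$. For small $c_1$, the change in $\langle\Omega,W\rangle$ therefore has modulus between $c\min(1,\|\Omega\|)$ and $1$. One of the two paired values is at least half that far from $\pi\mathbb Z$, which proves (16).

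If the generating matrix is $\tilde z_eh'$, apply the same argument to the excursions of $w$, listed from last to first.

**Step 3: construction.** From the first visit to $i^*$ at a time at least $1$, group the excursions into $N$ blocks. Block $j$ consists of a string $w_j$ of $N$ excursions, a *site* with as many excursions as $uv$, and a string $\hat w_j$ of $N$ excursions. Let $\tau$ be the time at which the last block ends.

Call a block *active* if its site is $uv$ or $vu$ and the matrix $W$ formed from $w_j,\hat w_j$ has norm at most $M$. Let $W_j$ be this matrix for an active block, and zero otherwise. The $W_j$ are i.i.d. For a large constant $M$, (16) gives

$$E|\cos\langle\Omega,W_j\rangle|\le1-c\min(1,\|\Omega\|^2),\qquad\|\Omega\|\le\beta^{-N/4}.\tag{17}$$

The *normalized path* is the path up to $\tau$ with every active site set to $uv$. Let it generate $\mathcal G$, and let $S^+$ and $Z^\circ$ be the values of $S_{\tau-1}$ and $Z_\tau$ on it. Since $a\ne0$, the cycles $uv$ and $vu$ are distinct. Given $\mathcal G$, the orders at the active sites are independent uniform signs $\varepsilon_j$, with $+1$ denoting $uv$. Put $S^\circ=S^+-\sum_jW_j$.

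Let $\mathcal A$ be the event that the following three conditions hold.

1. On the normalized path, $\Sigma=\sum_{0\le k\le l\le\tau}\Gamma_k^l$ is at most $M_1N^2$.
2. All the gains $\gamma_{w_j}$ and $\gamma_{\hat w_j}$ are at most $\beta^{N/2}$.
3. The integral of $\prod_j|\cos\langle\Omega,W_j\rangle|$ over $\{\Omega\in\mathcal V:N^{-1/3}\le\|\Omega\|\le\delta^{-2}\}$ is at most $N^{-\kappa}$.

An exchange preserves the gain across its site. So any set of exchanges alters each $\Gamma_k^l$, and hence $\Sigma$, by a bounded factor. On the actual path, $E\Sigma\le E(\tau+1)/(1-\beta)\lesssim N^2$. Thus condition 1 has probability at least $3/4$ for large $M_1$. Condition 2 fails with probability at most $2N\beta^{N/2}$.

Choose $\epsilon$ with $e^{2\epsilon}\le\beta^{-1/4}$. By (17), the integral in condition 3 has mean $O(e^{-cN^{1/3}}+\delta^{-2\kappa}e^{-cN})$. After decreasing $\epsilon$, we obtain $\mathbf P(\mathcal A)\ge1/2$.

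On $\mathcal A$, for every choice of signs, all traces, sums and $y$-vectors up to time $\tau$ are $O(N^2)$. At site $j$, the vectors $z-\bar z$ and $y-\bar y$ in (15) therefore equal $\tilde z_{w_j}$ and $\tilde y_{\hat w_j}$ up to $O(N^2\beta^{N/2})$. Exchanging the sites one at a time gives

$$S_{\tau-1}=S^\circ+\sum_j\varepsilon_jW_j+O(N^3\beta^{N/2}).\tag{18}$$

Likewise $Z_\tau-Z^\circ=O(N^2\beta^{N/2})$. Both errors are at most $\delta^2$ for large $N$, and (13) follows.

**Step 4: inversion.** Take a smooth, even, nonzero function $\varphi:\mathcal V\to[0,1]$ supported in the ball of radius $1/2$. Then

$$E\Big[\varphi\Big(\frac{\sum_j\varepsilon_jW_j-V}\delta\Big)\Bigm|\mathcal G\Big]=\Big(\frac\delta{2\pi}\Big)^\kappa\int_{\mathcal V}\hat\varphi(\delta\Omega)\cos\langle\Omega,V\rangle\prod_j\cos\langle\Omega,W_j\rangle\,d\Omega.$$

The integrand is positive for $\|\Omega\|\le N^{-1/3}$, and at least $c$ for $\|\Omega\|\le N^{-1/2}$. The range in condition 3 contributes $O(N^{-\kappa})$. The range $\|\Omega\|>\delta^{-2}$ contributes $O(\delta)$, by the rapid decay of $\hat\varphi$. So the integral is at least $cN^{-\kappa/2}$, and (18) gives (14). □

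We now prove Theorem 2. For a matrix $G=[A,B]$ with $A$ square, define

$$\chi(G)=\frac{\det A}{h_1'\operatorname{adj}(A)a},\qquad R(G)=-\frac{\operatorname{adj}(A)B}{h_1'\operatorname{adj}(A)a}.$$

Both functions are homogeneous of degree one, and $-A^{-1}B=R(G)/\chi(G)$. Their denominator is the slope of the affine function $s\mapsto\det(A+sah_1')$. It is therefore constant in the direction $ah'$, and

$$\chi(G+sah')=\chi(G)+s.\tag{19}$$

By (4), $s^*=-\chi(G^*)=-1/(h_1'\bar C^{-1}a)$ is positive. The Sherman–Morrison formula gives

$$R(G^*+s^*ah')=(s^*)^2(h_1'r^*+h_2)\,\bar C^{-1}a\ne0.$$

Let $L$ be a Lipschitz constant for $\chi$ on a small convex neighborhood of the segment $\{G^*+sah':0\le s\le2s^*\}$. By homogeneity, $L$ also works on $t$ times this neighborhood.

Apply Lemma 3 with $N=\lfloor\eta\sqrt t\rfloor$, where $\eta$ is a small constant, and put $\ell=\lceil\log^3t\rceil$. We call a trace or sum *nominal* if it is computed after time $\tau$ from $(S^\circ,Z^\circ)$ in place of $(S_{\tau-1},Z_\tau)$.

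**The middle of the path.** On $\mathcal A$, let $w$ be the path from time $\tau$ to time $t-\ell$. Apply Lemma 1(a) with $q$ close to $1$, and Markov's inequality. With conditional probability at least $1/2$,

$$H_w=tG^*+O(\eta^2t),\qquad\|y_w\|+\|z_w\|\lesssim1,\qquad\gamma_w\le1/t,$$

with constants independent of $\eta$. The nominal trace at time $t-\ell$ is then bounded. The nominal sum, including $[C_0,b_0]$, is a matrix $G_1=tG^*+O(\eta^2t)$. Put $s=-\chi(G_1)=t(s^*+O(\eta^2))$.

**The end of the path.** A greedy expansion gives $s=\sum_j\gamma_u^{m_j}+O(1)$, with $O(\log t)$ terms and $m_j=O(\log t)$. Choose $m=O(\log t)$ with $\gamma_v^m\le t^{-3}$. Prescribe the last $\ell+1$ transitions as follows: go to $i^*$, follow

$$v^m\,u^{m_1}v^m\,u^{m_2}v^m\cdots,$$

and then repeat $v$ until time $t+1$. The displayed string has length $O(\log^2t)$, so it fits. The prescription has conditional probability $e^{-O(\ell)}$.

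Each string $u^{m_j}$ is entered with nominal trace $\bar z+O(1/t)$. After $k$ copies of $u$, the trace is $\gamma_u^ka+O(1)$. After $k$ of the following copies of $v$, it is $\gamma_v^k\gamma_u^{m_j}a+O(1)$. Summing two geometric series shows that $u^{m_j}v^m$ adds $\gamma_u^{m_j}ah'+O(\log t)$ to the sum.

The final nominal sum is therefore $G_2=G_1+sah'+O(\ell)$. By (19), $\chi(G_2)=O(\ell)$.

**Closeness to singularity.** In the unit ball of the orthogonal complement of $ah'$ in $\mathcal V$, choose at least $c\delta^{1-\kappa}$ points with mutual distances above $2\delta$. By (19), we can add a multiple of $ah'$ to each point to obtain $V$ with

$$\chi(G_2+V)=3L\delta,\qquad\|V\|=O(\ell).$$

The corresponding events in (14) are disjoint, so their union has conditional probability at least $c\delta N^{-\kappa}$.

Replacing $Z^\circ$ by $Z_\tau$ changes the final sum by at most $\delta^2e^{O(\ell)}\le\delta$. On each of these events, therefore, $G=(t+1)[C_t,b_t]$ is within $2\delta$ of $G_2+V$. Hence $L\delta\le\chi(G)\le5L\delta$. For small $\eta$ we also have $\|R(G)\|\ge ct$. So $C_t$ is invertible and $\|r_t\|\ge1/\delta$. We conclude that

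$$E\|r_t\|^p\ge\delta^{1-p}e^{-O(\log^3t)}.$$

Since $\delta=e^{-\epsilon\lfloor\eta\sqrt t\rfloor}$, this proves Theorem 2. □

*Proof of Corollary 1.* The matrix $(\alpha-\beta)(I-\beta Q)^{-1}Q$ is nonnegative, with row sums $(\alpha-\beta)/(1-\beta)<1$. For an aggregation, it follows that $-\bar C=(\Phi'\Xi\Phi)(I-F)$, where $F$ is nonnegative with the same row sums. Thus $-\bar C^{-1}$ exists, is nonnegative and has a positive diagonal. In particular $r^*\ge0$.

Take an amplifying cycle $u$ at a state $i^*$. An excursion from $i^*$ has mean gain at most $\beta$, so some excursion $v$ has $\gamma_v<1$. For a cycle $w=(j_0,\dots,j_l)$ at $i^*$, the first $d$ components of $y_w$ are

$$\frac{1-\lambda}{\lambda}\sum_{k=1}^l\Gamma_0^k\phi(j_k)+(\gamma_w-1)\phi(i^*).$$

The last term cancels in (3). So $a$ and $h_1$ are nonnegative, and both are positive in the coordinate of the cell containing $i^*$. Also $h_2>0$. These facts give (4). □

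### 4.3. Proof of Theorem 3

Use the parameters $\zeta=\lambda/(1-\lambda)>\beta/(1-\beta)$ and $x=-\zeta C_0$. Since $\beta$ is fixed, the traces do not depend on them. For $k\ge1$ we have $Z_k\ge1$ and $\alpha\rho_kZ_k=(Z_{k+1}-1)/\lambda$. It follows that

$$r_t=\frac{\zeta(t+1)b_t}{\Lambda_t(x,\zeta)},\qquad\Lambda_t(x,\zeta)=-\zeta(t+1)C_t=x+\zeta\theta_t-\sum_{k=1}^t(Z_{k+1}-1),\tag{20}$$

where $\theta_t=t+Z_1-Z_{t+1}$ and $(t+1)b_t\ge ct$.

Each path thus gives a line of poles in the $(x,\zeta)$-plane. We will apply a second moment argument to lines with different slopes, in the manner of (Córdoba, 1977). Define

$$\mathcal M(x,\zeta)=\sup_{t\ge1}\ \sup_{0<s\le1}\frac ts\,\mathbf P\big(|\Lambda_t(x,\zeta)|\le s\big).$$

**Step 1: it suffices to show that $\mathcal M=\infty$ almost everywhere.** This step uses the half-plane argument behind Boole's identity (Letac, 1977). Fix $\zeta$. Then $Er_t$ is a rational function $m_t(x)=\sum_jw_j/(x-x_j)$, where $w_j\ge ct\,\mathbf P(\Lambda_t(x_j,\zeta)=0)$.

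Let $U_K=\{x:\sup_t|m_t(x)|\le K\}$. The function $K/(K+\mathrm im_t)$ is bounded and holomorphic in the upper half-plane. Its real part is nonnegative on $\Re$, and at least $1/2$ on $U_K$. Poisson's formula at $x+\mathrm is$ gives

$$\frac{|U_K\cap[x-s,x+s]|}{4\pi s}\le\frac K{|\operatorname{Im}m_t(x+\mathrm is)|}\lesssim\frac{Ks}{t\,\mathbf P(|\Lambda_t(x,\zeta)|\le s)}.$$

At a density point $x$ of $U_K$, the left side is bounded below for $0<s\le1$, so $\mathcal M(x,\zeta)<\infty$. The reduction follows by Fubini's theorem.

Now fix $K$ and a point $(x_0,\zeta_0)$. We will find arbitrarily small squares centered at this point in which $\{\mathcal M>K\}$ has relative area at least $1/6$. The set $\{\mathcal M\le K\}$ then has no density points, so it is null.

**Step 2: many paths pass near a pole.** Choose $q\in(1,2)$ with $\beta>\beta_q$. From the state $i^*$, $E(\Gamma_0^m)^q$ grows exponentially in $m$, while $\Gamma_0^m\le e^{O(m)}$. Splitting this expectation into dyadic levels, we find arbitrarily large $y$ such that

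$$\mathbf P(\Gamma_0^m\ge y\mid i_0=i^*)\ge y^{-q}\quad\text{for some }m\lesssim\log y.\tag{21}$$

Put $T=\lfloor y/(\zeta_0+2)\rfloor$ and $N=\lfloor T^{(2-q)/4}\rfloor$.

Apply Lemma 3 to the scalar function $\psi=\alpha\rho-1$, with $\alpha$ corresponding to $\zeta_0$. Since $\beta>\beta_\infty$, the proof of Cor. 1 provides cycles with $a,h>0$, and $\mathcal V=\Re$. Note that $\delta$ tends to zero faster than every negative power of $T$.

Let $Z_t^\circ$, $\theta_t^\circ$ and $\Lambda_t^\circ$ be the nominal values of $Z_t$, $\theta_t$ and $\Lambda_t(x_0,\zeta_0)=x_0-\zeta_0S_t$. On $\mathcal A$, the process $Y_t=\Lambda_t^\circ+\zeta_0Z_{t+1}^\circ$ satisfies

$$Y_{\tau-1}=O(N^2),\qquad Y_t-Y_{t-1}=\zeta_0+1-Z_{t+1}^\circ\le\zeta_0\quad(t\ge\tau).$$

Between times $\tau$ and $T$ there is room for $cT/\log T$ successive attempts to reach $i^*$ and realize the event in (21). With conditional probability at least $cT^{1-q}/\log T$, one attempt succeeds. Some nominal trace is then at least $y$, and so $Y_T<0$.

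On the other hand, for a sufficiently large fixed integer $k$, the two conditions

$$\sum_{l\ge\tau}\Gamma_\tau^l\le T^2,\qquad Y_{T^k}>0\tag{22}$$

hold except with conditional probability $O(T^{-2})$. The first follows from Markov's inequality, and it bounds the total influence of $Z^\circ$ by $O(N^2T^2)$. For the second, apply Lemma 1(a) to the trace restarted from zero, with $\psi\equiv1$ and an exponent close to $1$. The limiting average of that trace is $1/(1-\beta)<\zeta_0+1$.

Thus, with probability at least $cT^{1-q}/\log T$, the event $\mathcal A$ occurs, (22) holds, and $Y_{t-1}<0\le Y_t$ for some $t\in(T,T^k]$. At such a time, $Z_{t+1}^\circ\le\zeta_0+1$ and $Y_t\le\zeta_0$. For a constant integer $L$, it follows that

$$|\Lambda_t^\circ|\le L,\qquad|\theta_t^\circ-t|\le L-1.\tag{23}$$

Let $\mathcal A_t$ be the intersection of $\mathcal A$, the first event in (22), and (23). It belongs to the σ-field $\mathcal H$ generated by $\mathcal G$ and the path after $\tau$. For some residue class $\mathcal T$ modulo $4L$ in $(T,T^k]$,

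$$\sum_{t\in\mathcal T}\mathbf P(\mathcal A_t)\ge cT^{1-q}/\log T.\tag{24}$$

**Step 3: uniform families of lines.** For integers $j$ with $|3\zeta_0\delta j|\le1$, consider the disjoint events

$$\mathcal E_{t,j}=\big\{|\Lambda_t^\circ-\zeta_0(S_{\tau-1}-S^\circ)-3\zeta_0\delta j|\le\zeta_0\delta\big\}.$$

On $\mathcal A_t$, (14) gives $\mathbf P(\mathcal E_{t,j}\mid\mathcal H)\ge\delta/N$. Define a measure $\mathbf w_t\le(T/K)\mathbf P$ by

$$\frac{d\mathbf w_t}{d\mathbf P}=\frac TK\,\mathbf 1_{\mathcal A_t}\sum_j\frac{(\delta/N)\,\mathbf 1_{\mathcal E_{t,j}}}{\mathbf P(\mathcal E_{t,j}\mid\mathcal H)},\qquad\text{and put}\quad\mu_t=\frac{T\,\mathbf P(\mathcal A_t)}{3\zeta_0KN}.$$

By (24), $\sum_{t\in\mathcal T}\mu_t\to\infty$. Multiply all the $\mathbf w_t$ and $\mu_t$ by a common factor below one, so that $\sum_{t\in\mathcal T}\mu_t=1/2$.

On $\mathcal A_t\cap\mathcal E_{t,j}$, (13) and the first condition in (22) give $|\theta_t-t|\le L$ and, for $|\zeta-\zeta_0|\le1$,

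$$\Lambda_t(x,\zeta)=3\zeta_0\delta j+(x-x_0)+(\zeta-\zeta_0)\theta_t^\circ+O(\delta).$$

Let $\mathcal S$ be the square with center $(x_0,\zeta_0)$ and side $T^{-k-1}$. Put $F_t(x,\zeta)=\mathbf w_t(\Lambda_t(x,\zeta)\ge0)$, which is a step function of $x$. Counting the indices $j$ shows that, for $(x,\zeta)\in\mathcal S$ and $s\ge0$,

$$F_t=\ell_t+O(\delta),\qquad F_t(x,\zeta)-F_t(x-s,\zeta)\le\mu_ts+O(\delta).\tag{25}$$

Here $\ell_t=\mu_t[1+x-x_0+\bar\theta_t(\zeta-\zeta_0)]$, and $\bar\theta_t=E[\theta_t^\circ\mid\mathcal A_t]$ lies in $[t-L,t+L]$. Times with $\mu_t=0$ may be discarded.

**Step 4: the second moment.** As in Riesz's rising sun lemma, define

$$\tilde F_t(x,\zeta)=\inf_{s\ge0}\,[F_t(x-s,\zeta)+s].$$

By (25), $\tilde F_t=\ell_t+O(\delta)$ on $\mathcal S$. The function $\tilde F_t$ is nondecreasing and $1$-Lipschitz in $x$. Since $|\theta_t-t|\le L$ under $\mathbf w_t$, for $s\ge0$ we have

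$$F_t(x+(t-L)s,\zeta)\le F_t(x,\zeta+s)\le F_t(x+(t+L)s,\zeta),$$

and $\tilde F_t$ inherits these inequalities. So $\tilde F_t$ is Lipschitz, and $e_t=\partial_x\tilde F_t\in[0,1]$ satisfies

$$(t-L)e_t\le\partial_\zeta\tilde F_t\le(t+L)e_t\quad\text{a.e.}\tag{26}$$

Almost everywhere in $\mathcal S$, $e_t>0$ implies $\mathcal M>K$. Indeed, if $\tilde F_t=F_t$ at a point where $F_t$ is locally constant in $x$, then $\tilde F_t$ has a local maximum in $x$ there, and $e_t=0$. If $\tilde F_t<F_t$, then $\mathbf w_t(0\le\Lambda_t<s)>s$ for some $s>0$. By (25), $s=O(\delta)$, and $\mathbf w_t\le(t/K)\mathbf P$ gives $\mathcal M>K$.

Take $t_1<t_2$ in $\mathcal T$. By (26), the Jacobian of $(\tilde F_{t_1},\tilde F_{t_2})$ is at least $(t_2-t_1-2L)e_{t_1}e_{t_2}$. By Green's formula, its integral over $\mathcal S$ differs from that of the Jacobian of $(\ell_{t_1},\ell_{t_2})$ by

$$\oint_{\partial\mathcal S}(\tilde F_{t_1}-\ell_{t_1})\,d\tilde F_{t_2}-\oint_{\partial\mathcal S}(\tilde F_{t_2}-\ell_{t_2})\,d\ell_{t_1}=O(\delta).$$

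The affine Jacobian is at most $(t_2-t_1+2L)\mu_{t_1}\mu_{t_2}$, and $t_2-t_1\ge4L$. Therefore

$$\int_{\mathcal S}e_{t_1}e_{t_2}\le3\mu_{t_1}\mu_{t_2}|\mathcal S|+O(\delta).$$

Integration in $x$ also gives $\int_{\mathcal S}e_t=\mu_t|\mathcal S|+O(\delta)$.

The number of pairs and $1/|\mathcal S|$ are polynomial in $T$, so the errors are negligible. The average of $e=\sum_{t\in\mathcal T}e_t$ over $\mathcal S$ is $1/2+o(1)$, and the average of $e^2$ is at most $1/2+3/4+o(1)$. By the Cauchy–Schwarz inequality, $\{e>0\}$ has relative area at least $1/5-o(1)$. The same then holds for $\{\mathcal M>K\}$, which completes the proof. □
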